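\documentclass[12pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Nil}{\mathrm{Nil}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\SL}{\widetilde{\mathrm{SL}}(2,\R)}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rm}{\mathrm{Rm}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\title{\bf The Small-Scale Detection Boundary for Latent Space Network Models on Homogeneous Geometries}
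\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the latent positions of a network occupy a ball of small radius $\eps$, every Riemannian geometry looks nearly Euclidean. We determine how large one network must be to reveal which geometry generated it. The setting is the logistic distance model with $N$ nodes, average degree of order $D$, known nominal scale and intercept, and unknown non-degenerate positions. Two homogeneous geometries of the same dimension, at least three, that are not locally isometric have an integer order of contact $k\ge3$. Provided $D\eps^2\gg\log N$, a consistent test between them exists if and only if $ND\eps^{2k}\to\infty$. If $D\eps^2\to0$, no test has power in the worst case. Any two Thurston geometries have $k=3$. The criterion also holds for $\Nil$, $\Sol$ and $\SL$ against any symmetric space of fixed dimension at least three. There $k\le4$, with equality for a five-dimensional product of a sphere and a hyperbolic space. The critical size of a dense network is thus $\eps^{-3}$ in the first comparison and at most $\eps^{-4}$ in the second. On the boundary $ND\eps^6\asymp1$, under the same degree condition, we estimate the whole curvature tensor with a Gaussian limit and optimal covariance. For directed ties, the circulation of the two twisted geometries is detectable against additive rankings when $D\eps^2\gg\log N$, and undetectable in the worst case when $D\eps^2\to0$.
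\end{abstract}

\section{Introduction}

In a latent distance model each node of a network has an unobserved position, and nearby nodes are more likely to be tied \citep{hoff2002}. The positions may lie in a Euclidean space, a sphere or a hyperbolic space. Networks have also been embedded in products of these \citep{gu2019} and in the Thurston geometries $\Nil$, $\Sol$ and $\SL$ \citep{celinska2024}. Fitted geometries are compared, and the best one is read as a statement about the network. Such a reading is justified only if the network is large enough to separate the candidates.

Suppose that a network is generated in $\Nil$ by positions within distance $\eps$ of a point, in units of the curvature scale. The log-odds of a tie then vary by order $\eps$ from pair to pair, and curvature accounts for only order $\eps^3$ of this. A test must find that correction while also learning $3N$ coordinates. How many nodes and how many ties does it need? And does the answer change if the competing space may use extra dimensions to imitate the truth?

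Three lines of work come closest. \citet{papamichalis2026} asked at what size the geometry can be selected from one network. For a fixed number of nodes they showed that the local divergence from $\Nil$, $\Sol$ or $\SL$ to $\R^3$, $\Hb^3$ or $\Hb^2\times\R$ is $O(\eps^6)$, expressed its leading coefficient through equilibrium stresses, and deduced an upper bound on power. They did not give a test with guaranteed power. \citet{lubold2023} estimate the type and curvature of a latent space from cliques, within the class of constant curvature. \citet{huang2025,huang2026} and \citet{fefferman2025} recover pairwise distances on a general fixed manifold. Recovering single distances is too much to ask here, since on our boundary the error in a position exceeds the curvature correction. Testing a high-dimensional geometric graph against an Erd\H{o}s--R\'enyi graph \citep{bubeck2016,mao2026} is a different problem, in which only one hypothesis has a geometry.

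This paper locates the boundary. With $D$ the order of the average degree and $k$ the order of contact of the two spaces, the critical scale is
\begin{equation}\label{eq:boundary}
\eps_*=\max\big\{(ND)^{-1/(2k)},\ D^{-1/2}\big\}.
\end{equation}
The first term is exact in order, and the second is exact up to a factor $\sqrt{\log N}$. Two obstacles stand between a divergence calculation and this result. The first is bias. Positions can be estimated only to relative accuracy $(D\eps^2)^{-1/2}$. For a dense network on the boundary with $k=3$, the square of this error is $\eps$, whereas the relative size of the signal is $\eps^2$. We cancel the bias by refitting the model once with random complex weights on the dyads. The second obstacle is that a competitor of higher dimension can bend the configuration out of its plane, by amounts too small to estimate node by node. We control the total bending with finitely many stresses.

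The results are as follows. Theorem~\ref{thm:main} proves \eqref{eq:boundary} for every pair of homogeneous spaces of the same dimension, at least three, that are not locally isometric, and for competitors of higher dimension when $k\le4$. Proposition~\ref{prop:orders} computes the order of contact. It is $3$ for any two Thurston geometries, and at most $4$ for $\Nil$, $\Sol$ or $\SL$ against a symmetric space, a class that includes all products of constant-curvature spaces. Theorem~\ref{thm:gauss} describes the critical window for $k=3$, where the network supplies one Gaussian observation of the curvature tensor. Theorem~\ref{thm:directed} shows that for directed ties with circulation only the term $D^{-1/2}$ remains.

\section{Homogeneous geometries and their order of contact}\label{sec:geometry}

Throughout, $\M$ and $T$ are connected homogeneous Riemannian manifolds of dimensions $m$ and $n$, with $3\le m\le n$. Each has a base point $o$, and its tangent space there is identified with a Euclidean space by an orthonormal frame. We write $\Rm(u,v,v,u)$ for the sectional curvature times $|u\wedge v|^2$. Proofs are in the Supplement.

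\begin{lemma}[Distance in normal coordinates]\label{lem:expansion}
For every $k\ge3$, uniformly over $x,x'$ in a bounded set,
\begin{equation}\label{eq:expansion}
\eps^{-2}d_T(\exp_o\eps x,\exp_o\eps x')^2=|x-x'|^2+\sum_{l=4}^{k+1}\eps^{l-2}\theta^T_l(x,x')+O(\eps^k|x-x'|^2).
\end{equation}
Here $\theta_l^T$ is a symmetric homogeneous polynomial of degree $l$ that vanishes for $x=x'$, and each of its monomials has degree at least two in each argument. Moreover
\[
\theta_4^T=-\tfrac13\Rm(x,x',x',x),\qquad \theta_5^T=-\tfrac1{12}(\nabla_{x+x'}\Rm)(x,x',x',x).
\]
\end{lemma}

The two explicit terms are known \citep[see][]{pennec2019}.

\begin{definition}[Order of contact]
The order of contact $k(\M,T)$ is the least $k\ge3$ for which no linear isometry $U:\R^m\to\R^n$ satisfies $\theta_l^T(Ux,Ux')\equiv\theta_l^\M(x,x')$ for all $4\le l\le k+1$.
\end{definition}

If $n=m$, the order is finite unless the spaces are locally isometric. Indeed, the sets of matching $U$ are nested and compact, and homogeneous metrics are real-analytic, so a $U$ that matches at every order gives a local isometry.

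\paragraph{The eight model geometries.} In each Thurston geometry $\Rm(u,v,v,u)$ is a quadratic form in $u\times v$ with eigenvalues $(K_v,K_v,K_h)$, the vertical and horizontal sectional curvatures. With the standard metrics \citep{papamichalis2026} these are
\[
\begin{array}{c|cccccccc}
&\R^3&\Sb^3&\Hb^3&\Sb^2\times\R&\Hb^2\times\R&\Nil&\SL&\Sol\\ \hline
K_v&0&1&-1&0&0&1/4&1/4&-1\\
K_h&0&1&-1&1&-1&-3/4&-7/4&1
\end{array}
\]

\begin{proposition}[Orders of contact of the Thurston geometries]\label{prop:orders}
Two distinct Thurston geometries have order of contact $3$. If $\M\in\{\Nil,\Sol,\SL\}$ and $T$ is a symmetric space, then $k(\M,T)\le4$. Equality holds when $T$ is the product of a three-dimensional space of constant curvature $2K_v$ and a surface of constant curvature $4K_h-2K_v$.
\end{proposition}

Thus $\Sb^3\times\Hb^2$, with suitable radii, reproduces the curvature of $\Nil$ or $\SL$, and $\Hb^3\times\Sb^2$ that of $\Sol$. No symmetric space reproduces the covariant derivative of the curvature.

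\section{The model and the testing problem}\label{sec:model}

Given positions $z_1,\dots,z_N$ in one of the two spaces and an intercept $\alpha'$, the ties $Y_{ij}$, $i<j$, are independent Bernoulli variables with
\begin{equation}\label{eq:model}
\logit p_{ij}=\alpha'-d(z_i,z_j).
\end{equation}
Let $N\to\infty$. Fix a scale $\eps=\eps_N\to0$ and a nominal intercept $\alpha=\alpha_N$ that is bounded above. Sparse networks have $\alpha\to-\infty$. With $\sigma$ the logistic function, put
\[
w=\sigma'(\alpha),\qquad D=Nw .
\]
Then $D$ has the order of the average degree.

For $\lambda>0$ let $\K_\lambda$ be the set of probability measures $\mu$ on the closed unit ball of $\R^m$ that have mean zero and satisfy
\begin{equation}\label{eq:class}
\int q^2\,d\mu\ge\lambda\|q\|^2,\qquad \mu(B)\le\rho/\lambda,
\end{equation}
for every polynomial $q$ of degree at most $k-1$ and every ball $B$ of radius $\rho>0$. Here $\|q\|$ is the $L^2$ norm on the unit ball. Every centred law with a bounded density on the ball belongs to some $\K_\lambda$. We take $\lambda$ small enough that $\K_\lambda$ is not empty.

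\begin{definition}[Hypotheses]
A \emph{null sequence} has arbitrary positions in $T$ and any intercept $\alpha'\le\alpha+1$. An \emph{alternative sequence} has $|\alpha'-\alpha|\le\eps$ and positions $z_i=\exp_o(\eps u_i)$ in $\M$, where $|u_i|\le2$ and the empirical measure of the $u_i$ converges weakly to some $\mu\in\K_\lambda$.
\end{definition}

A test may be randomised and may depend on $\M$, $T$, $\alpha$, $\eps$ and $\lambda$. It knows neither the positions nor $\mu$. It is \emph{consistent} if its error probability tends to zero along every null sequence and every alternative sequence. It is \emph{powerless} if, along some null sequence and some alternative sequence, the sum of its two error probabilities has lower limit at least one.

\section{Detectability of the geometry}\label{sec:results}

\subsection{The detection boundary}

\begin{theorem}[Detection boundary]\label{thm:main}
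Let $k=k(\M,T)$ be finite, and suppose that $n=m$ or $k\le4$.
\begin{enumerate}[(i)]
\item (\emph{detection}) If $D\eps^2/\log N\to\infty$ and $ND\eps^{2k}\to\infty$, the test of Section~\ref{sec:estimation} is consistent.
\item (\emph{too few ties in total}) If $ND\eps^{2k}$ does not tend to infinity, no test is consistent. If it tends to zero, every test is powerless.
\item (\emph{too few ties per node}) If $D\eps^2\to0$ and $\lambda$ is below a positive constant depending only on $m$ and $k$, every test is powerless.
\end{enumerate}
\end{theorem}

Part (i) is the main result. Part (ii) is the two-point argument of \citet{papamichalis2026}, carried to order $k$. Part (iii) is an obstruction that no pair of labelled configurations reveals, and it applies even when $ND\eps^{2k}\to\infty$.

If $D\ge N^{1/(k-1)}(\log N)^{k/(k-1)}$, the second condition in (i) implies the first. In this range, which includes dense networks, a consistent test exists if and only if $ND\eps^{2k}\to\infty$. The unknown positions then have no effect on the order of the required network size. Below $D=N^{1/(k-1)}$ the second term of \eqref{eq:boundary} is the larger one, and the boundary is set by the number of ties needed to locate a node.

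\subsection{The critical window}

Take $k=3$ in \eqref{eq:class}. For an algebraic curvature tensor $R$ on $\R^m$ define
\begin{equation}\label{eq:info}
I_\mu(R)=\inf_{a,c}\iint\Big(c+\frac{(u-v)\cdot(a(u)-a(v))}{|u-v|}-\frac{R(u,v,v,u)}{6|u-v|}\Big)^2d\mu(u)\,d\mu(v),
\end{equation}
where $a\in L^2(\mu;\R^m)$ and $c\in\R$. This quadratic form is the continuum version of the squared stress component in \citet{papamichalis2026}.

\begin{theorem}[Gaussian limit for the curvature tensor]\label{thm:gauss}
Suppose that $D\eps^2/\log N\to\infty$ and $ND\eps^6/2\to t\in(0,\infty)$. For $\mu\in\K_\lambda$ the form $I_\mu$ is positive definite, and the following hold.
\begin{enumerate}[(i)]
\item (\emph{attainment}) Using only $m,\alpha,\eps,\lambda$, one can compute from the network a curvature tensor $\hat R$ and positions $\hat u_i$ for all but $o(N)$ nodes with this property. For every homogeneous $\M$ of dimension $m$ and every alternative sequence in $\M$ with limit $\mu$, there are random orthogonal maps $U$ such that $\max_i|U\hat u_i-u_i|\to0$ in probability and
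\[
U_*\hat R\ \Longrightarrow\ \mathcal N\big(\Rm_\M,(tI_\mu)^{-1}\big).
\]
\item (\emph{optimality}) Let $R_1,\dots,R_L$ be the curvature tensors of homogeneous spaces of dimension $m$, in arbitrary orthonormal frames. For every $\mu\in\K_\lambda$ there are alternative sequences in these spaces, all with limit $\mu$, whose laws converge as a statistical experiment to $\{\mathcal N(R_l,(tI_\mu)^{-1}):l\le L\}$.
\end{enumerate}
\end{theorem}

Along two of the sequences in (ii), the smallest sum of error probabilities therefore tends to $2\Phi(-\frac12\sqrt{tI_\mu(R_1-R_2)})$, where $\Phi$ is the Normal distribution function. The map $U$ cannot be dispensed with, because a network carries no coordinate frame.

\subsection{Directed ties}

The spaces $\Nil$ and $\SL$ are line bundles over $\R^2$ and $\Hb^2$, with projection $\pi$ and fibre coordinate $\zeta$. The directed model of \citet{papamichalis2026} has independent ties on ordered pairs, with
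\begin{equation}\label{eq:directed}
\logit p_{ij}=\alpha-d_\M(z_i,z_j)+\gamma v_{ij},\qquad v_{ij}=\zeta_j-\zeta_i-\mathrm{Area}(\pi o,\pi z_i,\pi z_j),
\end{equation}
where the area of the geodesic triangle is signed. Fix $\gamma\ne0$ and $0<\lambda<\frac12$, both known. An alternative sequence now follows \eqref{eq:directed} with $z_i=\exp_o(\eps u_i)$ and $|u_i|\le2$, where the horizontal components of the $u_i$ have empirical covariance at least $\lambda I$. A null sequence is an additive ranking at the same scale,
\[
\logit p_{ij}=\alpha+\eps(a_{ij}+\phi_j-\phi_i),
\]
with $a$ an arbitrary symmetric array and with $a$ and $\phi$ bounded uniformly in $N$.

\begin{theorem}[Boundary for circulation]\label{thm:directed}
For these hypotheses there is a consistent test if $D\eps^2/\log N\to\infty$. If $D\eps^2\to0$, every test is powerless.
\end{theorem}

Table~\ref{tab:rates} collects the boundaries. They are worst-case statements over the respective classes of configurations. In that sense, and up to the logarithm, directed ties improve on the undirected rate for three-dimensional competitors only when $D\gg\sqrt N$.

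\begin{table}[ht]\centering\small
\caption{Boundaries for detecting $\Nil$, $\Sol$ or $\SL$ (the first row excludes $\Sol$). The terms $D^{-1/2}$ and the size $\eps^{-2}$ are determined up to a logarithmic factor.}\label{tab:rates}
\begin{tabular}{llcc}\toprule
ties&competitor&critical scale&critical $N$ if $D\asymp N$\\ \midrule
directed&additive rankings&$D^{-1/2}$&$\eps^{-2}$\\
undirected&another Thurston geometry&$\max\{(ND)^{-1/6},D^{-1/2}\}$&$\eps^{-3}$\\
undirected&hardest symmetric spaces&$\max\{(ND)^{-1/8},D^{-1/2}\}$&$\eps^{-4}$\\ \bottomrule
\end{tabular}
\end{table}

\section{Estimation}\label{sec:estimation}

In this section $s=D\eps^2$ satisfies $s/\log N\to\infty$. The letter $C$ denotes constants that may change from line to line, and ``with high probability'' means with probability tending to one.

\subsection{Screening and a pilot configuration}

Let $p=\sigma(\alpha)$. The network \emph{passes the screen} if every degree is within $C_0\eps Np$ of $Np$ and $\|Y-p\one\one^\tr\|_{\rm op}\le C_0\eps Np$.

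\begin{lemma}[Reduction to one scale]\label{lem:screen}
For $C_0$ large, alternative sequences pass the screen with high probability. There is $A\ge2$ such that the screen fails with high probability, uniformly, under all null laws for which the configuration has diameter greater than $A\eps$ or $|\alpha'-\alpha|>A\eps$.
\end{lemma}

We may therefore assume that $z_i=\exp_o(\eps x_i)$ and $\alpha'=\alpha-\eps c$, with $x_i\in\R^n$ and $|x_i|,|c|\le A$. Under the alternative the $x_i$ lie in $\R^m\subset\R^n$. The variables $H_{ij}=(p-Y_{ij})/(w\eps)$ satisfy
\begin{equation}\label{eq:H}
\E H_{ij}=c+|x_i-x_j|+O(\eps),\qquad \operatorname{Var}H_{ij}\le\frac{C}{w\eps^2},\qquad |H_{ij}|\le\frac{C}{w\eps}.
\end{equation}
Choose a uniformly random set $V_1$ of $\lceil N(\log N/s)^{1/2}\rceil$ nodes, and let $V_2$ be the rest.

\begin{lemma}[Pilot]\label{lem:pilot}
For independent variables satisfying \eqref{eq:H} there are bounded estimates $\hat c$ and $\hat x_i\in\R^n$, computed without the dyads inside $V_2$, with the following property. Apply a suitable rigid motion to the $x_i$, which centres them on $V_1$, and let $\Sigma_1$ be their covariance on $V_1$. Then with high probability, uniformly in the parameters,
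\begin{equation}\label{eq:pilot}
|\hat c-c|+\avg_{j\in V_1}|\hat x_j-x_j|^2+\max_{i\in V_2}\Big(\big||\hat x_i|^2-|x_i|^2\big|+|\Sigma_1(\hat x_i-x_i)|\Big)=o(1).
\end{equation}
\end{lemma}

Let $\mathcal W$ be the span of the $m$ leading eigenvectors of the covariance of $(\hat x_j)_{j\in V_1}$. Project the $\hat x_i$, $i\in V_2$, on $\mathcal W\cong\R^m$ and centre them, obtaining $\hat u_i$. Put $\hat h_{ij}=|\hat u_i-\hat u_j|$. From now on only the nodes of $V_2$ are used. We write $N$ for their number, which changes $N$ by a factor $1-o(1)$.

Let $2\lambda_1>0$ be a lower bound for the covariance eigenvalues of all $\mu\in\K_\lambda$. Let $\delta_N\to0$ sufficiently slowly, and fix a small $r>0$. The \emph{checks} are:
\begin{enumerate}[(C1)]
\item the $m$ leading eigenvalues above are at least $\lambda_1$, and $\dist(\hat x_i,\mathcal W)\le\delta_N$ for all $i\in V_2$;
\item $\avg_iq(\hat u_i)^2\ge\lambda\|q\|^2/2$ for all polynomials $q$ of degree at most $k-1$;
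\item $\#\{j:\hat h_{ij}<\rho\}\le2\rho N/\lambda$ for all $i$ and all $\rho\ge r$.
\end{enumerate}

\begin{lemma}[Checks]\label{lem:checks}
Alternative sequences pass the checks with high probability. Under either hypothesis, if \eqref{eq:pilot} and \textup{(C1)} hold, then $x_i-\avg_jx_j=U_0\hat u_i+o(1)$ uniformly in $i$, for a linear isometry $U_0$.
\end{lemma}

\subsection{The local model}

Condition on the pilot, and let $E=\{ij:\hat h_{ij}\ge r\}$ be the set of long pairs. Let $\mathcal C$ be the finite-dimensional space of symmetric polynomials $\theta(u,v)$ that vanish for $u=v$ and whose monomials have degree between $2$ and $k-1$ in each argument. Symmetry forces them to vanish to second order on the diagonal. For $\xi=(a_1,\dots,a_N,c,\theta)\in(\R^m)^N\times\R\times\mathcal C$ and $ij\in E$ put
\[
h(\xi)_{ij}=c+\sqrt{|\hat u_i+a_i-\hat u_j-a_j|^2+\theta(\hat u_i+a_i,\hat u_j+a_j)} .
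\]
The differential at $\xi=0$ is
\begin{equation}\label{eq:J}
(J\xi)_{ij}=c+\frac{2(\hat u_i-\hat u_j)\cdot(a_i-a_j)+\theta(\hat u_i,\hat u_j)}{2\hat h_{ij}} .
\end{equation}
Arrays on $E$ are extended by zero to all pairs. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ of arrays are averages over all $\binom N2$ pairs. For parameters they are averages over the nodes, plus the contributions of $c$ and $\theta$. Let $\Pi$ be the orthogonal projection on the \emph{rigid motions}, the parameters with $c=0$, $\theta=0$ and $a_i=a_0+S\hat u_i$ for a skew matrix $S$. Put
\[
G=J^*J+\Pi,\qquad L=G^{-1}J^* .
\]

\begin{proposition}[Stability and bending stresses]\label{prop:stable}
There are $r_0>0$ and $C$, independent of $N$ and $r$, such that the following hold whenever \textup{(C2)} and \textup{(C3)} hold with $r\le r_0$.
\begin{enumerate}[(a)]
\item $G^{-1}$ and $L$ have operator norm at most $C$ for each of $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $LJ=I-\Pi$.
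\item There are at most $C$ arrays $\omega_l$ on $E$, determined by the pilot, with $\|\omega_l\|_\infty\le C$ and $J^*\omega_l=0$, such that
\[
\avg_i|y_i|^2\le C\max_l\Big|\Big\langle\omega_l,\frac{|y_i-y_j|^2}{2\hat h_{ij}}\Big\rangle\Big|
\]
whenever the vectors $y_i$ span fewer than $n$ dimensions, $\sum_iy_i=0$ and $\sum_iy_i\hat u_i^\tr=0$.
\end{enumerate}
\end{proposition}

Part (b) follows the idea of \citet{connelly1982} that a positive semidefinite stress detects motion into extra dimensions. Here the stresses must also be blind to curvature and to the intercept. The intercept is why the dimension is bounded: adding a constant can make any finite metric Euclidean in a high enough dimension \citep{cailliez1983}.

\subsection{Complex weights}

For $ij\in E$ let
\[
\hat p_{ij}=\sigma\big(\alpha-\eps(\hat c+\hat h_{ij})\big),\qquad X_{ij}=\frac{\hat p_{ij}-Y_{ij}}{\eps\hat p_{ij}(1-\hat p_{ij})},\qquad h_{ij}=\frac{\alpha-\logit p_{ij}}{\eps}-\hat c .
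\]
Then $\E X_{ij}=g_{ij}(h_{ij}-\hat h_{ij})$, where
\[
g_{ij}(x)=\frac{\hat p_{ij}-\sigma(\logit\hat p_{ij}-\eps x)}{\eps\hat p_{ij}(1-\hat p_{ij})}.
\]
On bounded subsets of $\mathbb C$, for small $\eps$, this function is holomorphic with $g_{ij}(0)=0$ and $g_{ij}'(x)=1+O(\eps|x|)$. Define the nonlinear remainder
\[
Q(\xi)_{ij}=g_{ij}\big(h(\xi)_{ij}-\hat h_{ij}\big)-(J\xi)_{ij},
\]
continued holomorphically to small complex $\xi$. For $\|\eta\|_\infty$ below a constant depending on $r$, the equation $\xi+LQ(\xi)=\eta$ has a unique small solution $\xi(\eta)$, found by iteration.

Draw independent weights $\chi_{ij}=2e^{\mathrm i\vartheta_{ij}}$, where $\vartheta_{ij}$ has density $(1+\cos\vartheta)/2\pi$ on $[-\pi,\pi]$. They satisfy
\begin{equation}\label{eq:chi}
\E\chi=1,\qquad \E\chi^l=0\quad(l\ge2).
\end{equation}
With $\chi X$ the entrywise product, the \emph{corrected array} is
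\begin{equation}\label{eq:W}
W=X-\operatorname{Re}Q\big(\xi(L(\chi X))\big).
\end{equation}
We set $W=X$ if $L(\chi X)$ is outside the domain of $\xi(\cdot)$. Let $\tau=\big(\binom N2w\eps^2\big)^{-1/2}$, the noise level of an average over all dyads.

\begin{proposition}[Linearisation]\label{prop:linear}
Fix $r\le r_0$ and assume \textup{(C2)} and \textup{(C3)}. Suppose that $h=h(\xi^\circ)+e$ on $E$, with $\Pi\xi^\circ=0$ and $\|\xi^\circ\|_\infty+\|e\|_\infty=o(1)$. Then for every bounded array $\omega$ on $E$ determined by the pilot,
\[
\langle\omega,W\rangle=\langle\omega,J\xi^\circ+e\rangle+\langle\omega,X-\E X\rangle+o(\|e\|_1)+o_P(\tau).
\]
\end{proposition}

The corrected array thus obeys a linear model, however slowly the pilot converges. Cancelling bias by evaluating an analytic function at a complex random argument goes back to \citet{stefanski1989}, who adds imaginary Gaussian noise. Corrections of a fixed higher order for nuisance parameters are developed by \citet{robins2008}, \citet{mackey2018} and \citet{bonhomme2024}. The weights \eqref{eq:chi} apply to binary data and remove every power of a dyad above the first in one step.

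\subsection{The test}

Let $\Theta_T\subset\mathcal C$ be the set of polynomials $\sum_{l=4}^{k+1}\eps^{l-2}\theta_l^T(U\cdot,U\cdot)$, with $U:\R^m\to\R^n$ a linear isometry. Define $\Theta_\M$ in the same way. By the definition of $k$ and compactness, there is $c_0>0$ such that
\begin{equation}\label{eq:gap}
\dist(\Theta_\M,\Theta_T)\ge c_0\eps^{k-1}.
\end{equation}
Take $r=r_0$ and a small constant $c_1>0$. The test has three steps.
\begin{enumerate}
\item Run the screen, the pilot and the checks. Accept the null if the screen or a check fails.
\item Compute $W$, the $\theta$-component $\hat\theta$ of $LW$, and $\hat\Upsilon=\max_l|\langle\omega_l,W\rangle|$.
\item Reject the null if and only if $\hat\Upsilon\le c_1\eps^{k-1}$ and $\dist(\hat\theta,\Theta_\M)\le c_0\eps^{k-1}/2$.
\end{enumerate}
The computation consists of linear algebra, searches over grids of fixed dimension and a contraction iteration. It involves no search over configurations.

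\section{Conclusion}

For small configurations, two counts decide whether one network reveals its geometry. The total number of ties must be much larger than $\eps^{-2k}$, and the number of ties per node must reach $\eps^{-2}$, up to a logarithm. For $\Nil$, $\Sol$ and $\SL$, a dense network with many more than $\eps^{-3}$ nodes excludes each of the other seven model geometries. Until its size reaches $\eps^{-4}$, the same network can be generated equally well by a five-dimensional product of a sphere and a hyperbolic space. Beyond that size every fixed symmetric space is excluded.

The results have several limits. They are asymptotic, and the constants in the test have not been tuned for finite networks. The logistic link and its slope are known, as are the nominal scale and intercept, and the null intercept is bounded above by $\alpha+1$. The range in which $D\eps^2$ is between a constant and a multiple of $\log N$ is open. The lower bounds for $D\eps^2\to0$ use special configurations, supported on circles, and are not claimed for every $\mu$. Competitors of higher dimension with order of contact above four are not covered.

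\begin{thebibliography}{99}\small
\bibitem[Arcones and Gin\'e(1993)]{arcones1993} Arcones, M. A. and Gin\'e, E. (1993). Limit theorems for $U$-processes. \emph{Ann. Probab.} 21, 1494--1542.
\bibitem[Bj\"orck(1956)]{bjorck1956} Bj\"orck, G. (1956). Distributions of positive mass, which maximize a certain generalized energy integral. \emph{Ark. Mat.} 3, 255--269.
\bibitem[Bonhomme et~al.(2024)]{bonhomme2024} Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\bibitem[Bubeck et~al.(2016)]{bubeck2016} Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 503--532.
\bibitem[Cailliez(1983)]{cailliez1983} Cailliez, F. (1983). The analytical solution of the additive constant problem. \emph{Psychometrika} 48, 305--308.
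\bibitem[Celi\'nska-Kopczy\'nska and Kopczy\'nski(2024)]{celinska2024} Celi\'nska-Kopczy\'nska, D. and Kopczy\'nski, E. (2024). Modelling brain connectomes networks: Solv is a worthy competitor to hyperbolic geometry! \emph{Proc. ECAI}.
\bibitem[Chatterjee(2015)]{chatterjee2015} Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} 43, 177--214.
\bibitem[Connelly(1982)]{connelly1982} Connelly, R. (1982). Rigidity and energy. \emph{Invent. Math.} 66, 11--33.
\bibitem[Fefferman et~al.(2025)]{fefferman2025} Fefferman, C., Marty, J. and Ren, K. (2025). Recovering geodesic distances from noisy observations. arXiv:2511.13025.
\bibitem[Gu et~al.(2019)]{gu2019} Gu, A., Sala, F., Gunel, B. and R\'e, C. (2019). Learning mixed-curvature representations in product spaces. \emph{Proc. ICLR}.
\bibitem[Hoff et~al.(2002)]{hoff2002} Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. \emph{J. Amer. Statist. Assoc.} 97, 1090--1098.
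\bibitem[Huang et~al.(2025)]{huang2025} Huang, H., Jiradilok, P. and Mossel, E. (2025). Reconstructing Riemannian metrics from random geometric graphs. arXiv:2511.05434.
\bibitem[Huang et~al.(2026)]{huang2026} Huang, H., Jiradilok, P. and Mossel, E. (2026). Denoising distances beyond the volumetric barrier. arXiv:2604.00432.
\bibitem[Karcher(1977)]{karcher1977} Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. \emph{Comm. Pure Appl. Math.} 30, 509--541.
\bibitem[Lubold et~al.(2023)]{lubold2023} Lubold, S., Chandrasekhar, A. G. and McCormick, T. H. (2023). Identifying the latent space geometry of network models through analysis of curvature. \emph{J. R. Stat. Soc. B} 85, 240--292.
\bibitem[Mackey et~al.(2018)]{mackey2018} Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. ICML}.
\bibitem[Mao and Wee(2026)]{mao2026} Mao, C. and Wee, T. L. H. (2026). Optimal detection of geometry in random graphs and kernel matrices at critical thresholds. arXiv:2610.15272.
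\bibitem[Mossel et~al.(2015)]{mossel2015} Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162, 431--461.
\bibitem[Papamichalis and Ruane(2026)]{papamichalis2026} Papamichalis, M. and Ruane, R. (2026). Identifiability of latent space network models on anisotropic Thurston geometries. arXiv:2609.09236.
\bibitem[Pennec(2019)]{pennec2019} Pennec, X. (2019). Curvature effects on the empirical mean in Riemannian and affine manifolds: a non-asymptotic high concentration expansion in the small-sample regime. arXiv:1906.07418.
\bibitem[Powers and St{\o}rmer(1970)]{powers1970} Powers, R. T. and St{\o}rmer, E. (1970). Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16, 1--33.
\bibitem[Tropp(2012)]{tropp2012} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
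\end{thebibliography}

\clearpage
\begin{center}{\LARGE\bf Supplementary Material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}

Besides the scalar and matrix Bernstein inequalities \citep{tropp2012}, two published facts are used repeatedly.
\begin{itemize}
\item \emph{Strict negative type} \citep{bjorck1956}. If $\nu\ne0$ is a compactly supported signed measure on $\R^m$ of total mass zero, then $\iint|u-v|\,d\nu\,d\nu<0$.
\item \emph{Degenerate $U$-statistics} \citep[Proposition~2.3]{arcones1993}. Let $Z_i$ be i.i.d., and let $\kappa$ be a bounded symmetric kernel with $\E\kappa(z,Z_1)=0$ for all $z$. Then, for an absolute constant $C$,
\begin{equation}\label{eq:AG}
\mathbb P\Big(\Big|\sum_{i<j\le N}\kappa(Z_i,Z_j)\Big|>x\Big)\le C\exp\Big(-\frac{x}{CN\|\kappa\|_\infty}\Big).
\end{equation}
Hence $\E\exp\sum_{i<j}\kappa(Z_i,Z_j)\to1$ whenever $N\|\kappa\|_\infty\to0$.
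\end{itemize}

\section{Proofs for the geometry}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
The function $f(x,x')=d_T(\exp_ox,\exp_ox')^2$ is smooth near the origin and symmetric, and it vanishes to second order on the diagonal. Also $f(0,x')=|x'|^2$ and $\nabla_xf(0,x')=-2x'$. Hence $f-|x-x'|^2$ vanishes to second order on $\{x=0\}$ and on $\{x'=0\}$, which gives the stated form of its Taylor polynomials. The remainder after degree $k+1$ vanishes to second order on the diagonal, and its second derivatives are $O(\eps^k)$ on a ball of radius $O(\eps)$. This proves \eqref{eq:expansion}.

In normal coordinates the metric at $x$ is
\[
|v|^2-\tfrac13\Rm(v,x,x,v)-\tfrac16(\nabla_x\Rm)(v,x,x,v)+O(|x|^4|v|^2).
\]
The geodesic between $\eps x$ and $\eps x'$ is within $O(\eps^3)$ of the straight segment in $C^1$ and is critical for the energy. The two energies therefore differ by $O(\eps^6)$. Integrating the metric along the segment, whose mean point is $\eps(x+x')/2$, gives $\theta_4$ and $\theta_5$.
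\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orders}]
The eigenvalues $(K_v,K_v,K_h)$ do not depend on the frame, and they differ between any two of the eight geometries. This proves the first claim.

In $\Nil$, $\Sol$ and $\SL$ let $V$ be the unit vertical field. At every point
\[
\Rm(u,v,v,u)=K_v|u\times v|^2+(K_h-K_v)\langle V,u\times v\rangle^2 .
\]
The part of $\theta_5^\M$ of bidegree $(3,2)$ is therefore a non-zero multiple of $\langle V,u\times v\rangle\langle\nabla_uV,u\times v\rangle$. If it vanished, $\nabla_uV$ would be parallel to $u$ for all $u$, so $\nabla V$ would be a multiple of the identity. Since $\nabla_uV\perp V$, that multiple would be zero, at every point by homogeneity. A parallel field $V$ forces $K_v=0$, which is false. Thus $\theta_5^\M\ne0$. A symmetric space has $\nabla\Rm=0$ and so $\theta_5^T=0$. Hence $k\le4$.

For a product with factors of curvatures $K$ and $K'$ take
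\[
Uu=\big((u_1/\sqrt2,\ u_2/\sqrt2,\ u_3),\ (u_1/\sqrt2,\ u_2/\sqrt2)\big).
\]
The restricted curvature form is $\frac K2\big((u\times v)_1^2+(u\times v)_2^2\big)+\frac{K+K'}4(u\times v)_3^2$. For $K=2K_v$ and $K'=4K_h-2K_v$ it equals that of $\M$, so $k\ge4$.
\end{proof}

\section{Proofs for the pilot}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Let $P=(p_{ij})$, with diagonal $\sigma(\alpha')$. Under both hypotheses $p_{ij}\le Cp$. By the Bernstein inequalities, with high probability the row sums and the operator norm of $Y-P$ are $O(\sqrt{Np\log N})=o(\eps Np)$. Under the alternative $p_{ij}=p(1+O(\eps))$, which gives the first claim. For the second, it suffices to bound the diameter and $\beta=\alpha'-\alpha\le1$ when $P$ satisfies the two inequalities of the screen with constant $2C_0$.

Put $\psi(x)=\sigma(\alpha+x)/p-1$. This function is increasing, and $\psi(0)=0$. Since $\alpha$ is bounded above, $C^{-1}\le\psi'\le C$ on $[-2,1]$, and $\psi\le-\frac12$ on $(-\infty,-C]$. The row sums give
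\[
\avg_j\psi(\beta-d_{ij})\ge-2C_0\eps\qquad\text{for all }i .
\]
In particular $\beta\ge-C\eps$. Let $b=|\beta|+\eps$. The same inequality gives $\avg_j\min(d_{ij},1)\le Cb$. If $b$ is below a small constant, Markov's inequality puts two thirds of the nodes within distance $Cb$ of $z_i$. Otherwise the bounds $\psi\le C$ on $(-\infty,1]$ and $\psi\le-\frac12$ on $(-\infty,-C]$ put at least $N/C$ nodes within distance $C$ of $z_i$. In both cases a ball of radius $Cb$ contains at least $N/C$ nodes.

Suppose $\beta\ge\eps$. That ball has bounded radius, comparable to $\beta$, so it is covered by a bounded number of balls of radius $\beta/4$. One of them contains a set $S$ of at least $N/C$ nodes, and $p_{ij}\ge p(1+\beta/C)$ on $S\times S$. Testing the operator norm on $\one_S$ gives $\beta\le C\eps$. Thus $b=O(\eps)$ in all cases. Any two sets containing two thirds of the nodes intersect, so the diameter is $O(\eps)$.
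\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Let $N_1=|V_1|$, so that $N_1w\eps^2/\log N\to\infty$. Let $h^0=(c+|x_i-x_j|)$ on $V_1\times V_1$.

\emph{Distances in $V_1$.} By the matrix Bernstein inequality, $\|H-h^0\|_{\rm op}=o(N_1)$. Partitioning the ball into cells shows that $h^0$ is within $O(\ell^{-1/n})$, entrywise, of a matrix of rank at most $\ell$. The best rank-$\ell$ approximation $\hat H$ of $H$ therefore satisfies
\[
\|\hat H-h^0\|_F\le C\big(\sqrt\ell\,\|H-h^0\|_{\rm op}+N_1\ell^{-1/n}\big),
\]
as in \citet{chatterjee2015}. Let $\ell\to\infty$ slowly and clip the entries to $[-3A,3A]$. The mean squared error is then at most $\rho^{n+3}$, for a known sequence $\rho\to0$.

\emph{The intercept.} At most a fraction $\rho^{n+1}$ of the entries have error above $\rho$. Every entry of $h^0$ is at least $c$, and by the pigeonhole principle a fraction at least $\rho^n/C$ of them are at most $c+\rho$. The quantile $\hat c$ of the entries of $\hat H$ at level $\rho^{n+1/2}$ is thus within $2\rho$ of $c$.

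\emph{Positions in $V_1$.} Double centring $-\frac12(\hat H_{ij}-\hat c)^2$ estimates the Gram matrix $B$ of the centred points with Frobenius error $o(N_1)$. So does the nearest positive semidefinite matrix $\hat B$ of rank at most $n$. The inequality $\|\hat B^{1/2}-B^{1/2}\|_F^2\le\operatorname{tr}|\hat B-B|$ of \citet{powers1970} and the rank bound give $\|\hat B^{1/2}-B^{1/2}\|_F^2=o(N_1)$. Hence a factorisation of $\hat B$ yields points $\hat x_j$ with $\avg_j|\hat x_j-x_j|^2=o(1)$ after orthogonal alignment. Project them on the ball of radius $2A$.

\emph{Positions in $V_2$.} Let $\hat x_i$ minimise $\sum_{j\in V_1}(H_{ij}-\hat c-|x-\hat x_j|)^2$ over a $1/N$-net of that ball. The dyads used are independent of $\hat c$ and of the $\hat x_j$. Bernstein's inequality and a union bound give
\[
\avg_j(H_{ij}-\E H_{ij})|x-\hat x_j|=o(1)
\]
for all $i$ and all $x$ in the net. Comparing $\hat x_i$ with the net point nearest to $x_i$ gives $\avg_j(|\hat x_i-x_j|-|x_i-x_j|)^2=o(1)$, uniformly in $i$. The same holds for squared distances, and
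\[
\avg_j\big(|\hat x_i-x_j|^2-|x_i-x_j|^2\big)^2=\big(|\hat x_i|^2-|x_i|^2\big)^2+4(\hat x_i-x_i)^\tr\Sigma_1(\hat x_i-x_i).
\]
This proves \eqref{eq:pilot}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:checks}]
The estimated covariance on $V_1$ is $\Sigma_1+o(1)$. Under (C1), the bound \eqref{eq:pilot} therefore shows that $\hat x_i$ and $x_i$ have the same projection on $\mathcal W$ up to $o(1)$. They also have the same norm up to $o(1)$, and $\hat x_i$ is within $\delta_N$ of $\mathcal W$. Hence $x_i=\hat x_i+o(1)$, which is the second claim.

Under the alternative, the empirical measures on $V_1$ and on $V_2$ both tend to $\mu$. The $x_i$ lie in an $m$-plane on which $\Sigma_1\ge\frac32\lambda_1$ with high probability. The same argument applied to this plane gives $\hat x_i=x_i+o(1)$, and the plane is within $o(1)$ of $\mathcal W$. These errors are bounded by a power of the uniform error in \eqref{eq:pilot}, so (C1) holds if $\delta_N\to0$ slowly enough. Conditions (C2) and (C3) follow from \eqref{eq:class} and weak convergence.
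\end{proof}

\section{Proofs for the local model}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $J^0$ be given by \eqref{eq:J} on all pairs, with value zero when $\hat h_{ij}=0$. Then
\begin{equation}\label{eq:Jbound}
|(J^0\xi)_{ij}|\le C(|a_i|+|a_j|+|c|+|\theta|),
\end{equation}
so $J$ and $J^*$ are bounded in all three norms. By (C3), each node is in at most $CrN$ pairs outside $E$. By (C2), the covariance $\Sigma$ of the $\hat u_i$ is at least $I/C$.

\emph{Test functions.} Let $q_\beta$, $|\beta|\le k-1$, be the polynomials of degree at most $k-1$ dual to the monomials, so that $\avg_iq_\beta(\hat u_i)\hat u_i^{\beta'}=\one_{\beta=\beta'}$. They are bounded by (C2).

For $r_0$ small there are also $n$ uniformly bounded functions $\varphi_a$ on the nodes, orthogonal to these polynomials, such that
\begin{equation}\label{eq:phi}
\big(-\avg_{i,j}\varphi_a(i)\varphi_b(j)\hat h_{ij}\big)_{a,b\le n}\ \ge\ I/C .
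\end{equation}
To see this, note that as $r\to0$ the empirical measures satisfying (C2) and (C3) accumulate on a compact set of non-atomic measures $\nu$ that satisfy (C2). For each such $\nu$, choose $n$ continuous functions that are linearly independent in $L^2(\nu)$ and orthogonal there to the polynomials. Their matrix \eqref{eq:phi} under $\nu$ is positive definite, by strict negative type. It stays so for all nearby measures, after the projections on the polynomials are subtracted. A finite cover gives uniform constants.

List the $q_\beta$ with $|\beta|\ge2$ and the $\varphi_a$ together as $\psi_1,\psi_2,\dots$. For a symmetric array $b$ with zero diagonal define a matrix and a number,
\[
\mathcal A(b)=\big(-\tfrac12\avg_{i,j}\psi_a(i)\psi_{a'}(j)b_{ij}\big)_{a,a'},\qquad
\mathcal B(b)=\tfrac12\avg_{i,j}\big(1+\hat u_i^\tr\Sigma^{-1}\hat u_j\big)b_{ij}.
\]
Both vanish on every array $(\hat u_i-\hat u_j)\cdot(a_i-a_j)$. For $\mathcal A$ this holds because each term is affine in $\hat u_i$ or in $\hat u_j$. For $\mathcal B$ the two summands contribute $\pm\avg_i\hat u_i\cdot a_i$. For $\theta\in\mathcal C$, the matrix $\mathcal A(\theta)$ is $-\frac12$ times the coefficient matrix of $\theta$, bordered by zeros.

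\emph{An algebraic inequality.} We claim that for every positive semidefinite matrix $Z$ of rank less than $n$,
\begin{equation}\label{eq:algebra}
|c|+|\theta|\le C\,\big|Z-\mathcal A(2c\hat h+\theta)\big| .
\end{equation}
If not, normalise $|c|+|\theta|=1$ and pass to a limit. This gives $Z=c\Gamma+\mathcal A(\theta)$, where the $n\times n$ block of $\Gamma$ indexed by the $\varphi_a$ is positive definite by \eqref{eq:phi}. On that block $\mathcal A(\theta)$ vanishes and $Z$ is singular, so $c=0$. Then $\mathcal A(\theta)$ is positive semidefinite, which means that $-\theta(u,v)=\sum_lf_l(u)f_l(v)$ for real polynomials $f_l$. Since $\theta(u,u)=0$, all $f_l$ vanish. Hence $\theta=0$, a contradiction.

\emph{Part (a).} Let $\Pi\xi=0$. This says that $\sum_ia_i=0$ and that $S=\avg_ia_i\hat u_i^\tr$ is symmetric. Applying $\mathcal A$ to $2\hat hJ^0\xi$ and using \eqref{eq:algebra} with $Z=0$ gives $|c|+|\theta|\le C\|J^0\xi\|_2$. The array $(\hat u_i-\hat u_j)\cdot(a_i-a_j)$ therefore has norm at most $C\|J^0\xi\|_2$. Its double centring is $-(\hat u_i\cdot a_j+a_i\cdot\hat u_j)$, with mean square
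\[
2\avg_ja_j^\tr\Sigma a_j+2\operatorname{tr}S^2\ \ge\ C^{-1}\avg_j|a_j|^2 .
\]
So $\|\xi\|_2\le C\|J^0\xi\|_2$. By \eqref{eq:Jbound} and (C3), $\|(J^0-J)\xi\|_2^2\le Cr\|\xi\|_2^2$. Since $J\Pi=0$, for $r_0$ small we obtain $G\ge I/C$ and $LJ=I-\Pi$.

For the maximum norm write $G=\Lambda+G'$. Here $\Lambda$ is the identity on $(c,\theta)$, and on $a_i$ it is
\[
\Lambda_i=\frac2{N-1}\sum_{j:\,ij\in E}\frac{(\hat u_i-\hat u_j)(\hat u_i-\hat u_j)^\tr}{\hat h_{ij}^2}\ \ge\ \Sigma/C-CrI\ \ge\ I/C .
\]
Each coordinate of $G'\xi$ is a bounded combination of $c$, $\theta$ and averages of the $a_j$ with bounded weights. Thus $\|G'\xi\|_\infty\le C\|\xi\|_2$, and
\[
\|\xi\|_\infty\le C\big(\|G\xi\|_\infty+\|\xi\|_2\big)\le C\big(\|G\xi\|_\infty+\|G\xi\|_2\big)\le C\|G\xi\|_\infty .
\]
The bound for $\|\cdot\|_1$ follows by duality, since $G$ is self-adjoint.

\emph{Part (b).} Let $b^y_{ij}=|y_i-y_j|^2$ and $\Upsilon=\avg_i|y_i|^2$. Then $\mathcal B(b^y)=\Upsilon$. The matrix $\mathcal A(b^y)$ is the Gram matrix of the vectors $\avg_i\psi_a(i)y_i$, so it is positive semidefinite of rank less than $n$. Let $\varrho$ be the distance from $(\mathcal A,\mathcal B)(b^y)$ to the subspace $\{(\mathcal A,\mathcal B)(2c\hat h+\theta)\}$. By \eqref{eq:algebra} the nearest point has $|c|+|\theta|\le C\varrho$, and the $\mathcal B$-coordinate then gives $\Upsilon\le C\varrho$.

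Take an orthonormal basis of the orthogonal complement of that subspace. The coordinates of $(\mathcal A,\mathcal B)(b)$ along it have the form $\langle\kappa_l,b\rangle$, with bounded arrays $\kappa_l$ that do not depend on $y$. We have shown that
\[
\Upsilon\le C\max_l|\langle\kappa_l,b^y\rangle|,\qquad (J^0)^*(2\hat h\kappa_l)=0 .
\]
Outside $E$ the array $2\hat h\kappa_l$ is $O(r)$, and each node is in $O(rN)$ such pairs. Hence $\|J^*(2\hat h\kappa_l)\|_\infty\le Cr^2$. Put $\omega_l=(I-JL)(2\hat h\kappa_l\one_E)$. Then $J^*\omega_l=0$, and on $E$ we have $\omega_l=2\hat h\kappa_l+O(r^2)$, so that $\omega_l/(2\hat h)=\kappa_l+O(r)$. Using $b^y_{ij}\le2|y_i|^2+2|y_j|^2$ and (C3) for the pairs outside $E$, we get
\[
\big|\langle\omega_l,b^y/(2\hat h)\rangle-\langle\kappa_l,b^y\rangle\big|\le Cr\Upsilon .
\]
For $r_0$ small this proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
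In this proof constants may depend on $r$.

\emph{The solution map.} The entry $Q(\xi)_{ij}$ depends only on $(a_i,a_j,c,\theta)$. It is holomorphic and bounded on a ball of fixed radius, because $\hat h_{ij}\ge r$, and it vanishes to second order at $0$. Hence $dQ_\xi$ has norm at most $C\|\xi\|_\infty$ for both $\|\cdot\|_1$ and $\|\cdot\|_\infty$. By Proposition~\ref{prop:stable}(a), the map $\xi\mapsto\eta-LQ(\xi)$ is a contraction of a small ball when $\|\eta\|_\infty$ is below a constant. Its fixed point $\xi(\eta)$ is holomorphic and satisfies $\|\xi(\eta)\|_\infty\le2\|\eta\|_\infty$. The derivative $(I+L\,dQ)^{-1}$ has norm at most $2$ for $\|\cdot\|_1$. Therefore $\Psi(\eta)=\langle\omega,Q(\xi(\eta))\rangle$ satisfies
\begin{equation}\label{eq:dPsi}
|d\Psi_\eta(v)|\le C\|\eta\|_\infty\|v\|_1 .
\end{equation}

\emph{Without noise.} Let $\Delta=\E X$. Then $\Delta=J\xi^\circ+Q(\xi^\circ)+e'$ with $e'_{ij}=(1+O(\eps))e_{ij}$, and $\|\Delta\|_\infty=o(1)$. Since $LJ\xi^\circ=\xi^\circ$, we have $\xi(L\Delta-Le')=\xi^\circ$. By \eqref{eq:dPsi}, $\Psi(L\Delta)=\langle\omega,Q(\xi^\circ)\rangle+o(\|e\|_1)$. Thus
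\[
\langle\omega,\Delta\rangle-\Psi(L\Delta)=\langle\omega,J\xi^\circ+e\rangle+o(\|e\|_1).
\]
It remains to prove that $\Psi(L(\chi X))-\Psi(L\Delta)=o_P(\tau)$.

\emph{One dyad at a time.} Number the pairs of $E$ by $l=1,\dots,|E|$. Put $Z_l=\chi_lX_l$ and
\[
\eta_l=L(Z_1,\dots,Z_l,\Delta_{l+1},\dots,\Delta_{|E|}).
\]
Each coordinate of $G(\eta_l-\eta_0)$ is a sum of independent centred terms, of size $O(\eps/s)$ and total variance $O(1/s)$. Bernstein's inequality, a union bound and Proposition~\ref{prop:stable}(a) give $\max_l\|\eta_l\|_\infty\le\delta$ with high probability, for some $\delta=o(1)$.

Let $\one_l$ be the indicator array of the $l$th pair. Then $\|L\one_l\|_\infty\le C/N$ and $\|L\one_l\|_1\le C/N^2$. Define
\[
F_l(z)=\Psi\big(\eta_{l-1}+(z-\Delta_l)L\one_l\big),
\]
so that $\Psi(\eta_l)-\Psi(\eta_{l-1})=F_l(Z_l)-F_l(\Delta_l)$. The function $F_l$ and the event $\mathcal E_l=\{\|\eta_{l-1}\|_\infty\le\delta\}$ are determined by $Z_1,\dots,Z_{l-1}$. On $\mathcal E_l$, the bound \eqref{eq:dPsi} and Cauchy's estimate give three facts:
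\begin{itemize}
\item $F_l$ is holomorphic on $|z|\le N/C$, and $F_l'=O(N^{-2})$ there;
\item $F_l''=O(N^{-3})$ on $|z|\le1$;
\item $F_l'=o(N^{-2})$ on $|z|\le C/(w\eps)$, a disc that contains $Z_l$ and has radius $CN\eps/s=o(N)$.
\end{itemize}
By \eqref{eq:chi}, averaging the power series of $F_l(\chi_lX_l)$ over $\chi_l$ leaves exactly $F_l(0)+F_l'(0)X_l$. Given the past, $\one_{\mathcal E_l}(F_l(Z_l)-F_l(\Delta_l))$ therefore has mean
\[
\one_{\mathcal E_l}\big(F_l(0)+F_l'(0)\Delta_l-F_l(\Delta_l)\big)=O(N^{-3})
\]
and second moment $o(N^{-4})/(w\eps^2)$. The conditional means sum to $O(1/N)=o(\tau)$. The remaining martingale has variance $o(N^{-2})/(w\eps^2)=o(\tau^2)$. All the events $\mathcal E_l$ hold together with high probability, which completes the proof.
\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:screen} we may assume \eqref{eq:H}. We do not condition on the screen, which can only reduce the probability of rejection and which alternatives pass with high probability. Condition on a pilot for which \eqref{eq:pilot} and the checks hold.

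\emph{The true parameter.} Move the base point to the Riemannian centre of mass of the nodes of $V_2$ \citep{karcher1977}, transporting the frame in parallel. The new rescaled normal coordinates, still called $x_i$, have sum zero. They differ from the centred old ones by $O(\eps)$, so $x_i=U_0\hat u_i+o(1)$ by Lemma~\ref{lem:checks}. Take the polar decomposition $\avg_ix_i\hat u_i^\tr=US$, where $S$ is symmetric positive definite and $U$ is a linear isometry into the tangent space of the true geometry. Then $U=U_0+o(1)$. Write
\[
x_i=U(\hat u_i+a_i^\circ)+y_i,\qquad y_i\perp U\R^m .
\]
The vectors $a_i^\circ$ and $y_i$ are uniformly $o(1)$ and have sum zero. Moreover $\sum_iy_i\hat u_i^\tr=0$, and $\sum_ia_i^\circ\hat u_i^\tr$ is symmetric.

Let $c^\circ=(\alpha-\alpha')/\eps-\hat c$. Let $\theta^\circ$ be the polynomial correction in \eqref{eq:expansion} at the new base point, composed with $U$. By homogeneity, $\theta^\circ\in\Theta_T$ under the null and $\theta^\circ\in\Theta_\M$ under the alternative. The parameter $\xi^\circ=(a^\circ,c^\circ,\theta^\circ)$ has $\Pi\xi^\circ=0$ and $\|\xi^\circ\|_\infty=o(1)$. By Lemma~\ref{lem:expansion}, the residual $e=h-h(\xi^\circ)$ on $E$ is
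\begin{equation}\label{eq:resid}
e_{ij}=\frac{1+o(1)}{2\hat h_{ij}}\Big(|y_i-y_j|^2+O\big(\eps^2(|y_i|+|y_j|)+\eps^k\big)\Big).
\end{equation}
Let $\Upsilon=\avg_i|y_i|^2$. If $n=m$, then $\Upsilon=0$. If $k\le4$, then
\[
\eps^2\sqrt\Upsilon\le\sqrt\eps\,(\Upsilon+\eps^3)\le\sqrt\eps\,(\Upsilon+\eps^{k-1}).
\]
In both cases $e$ differs from $|y_i-y_j|^2/(2\hat h_{ij})$ on $E$ by $o(\Upsilon+\eps^{k-1})$ in $\|\cdot\|_1$.

\emph{The two statistics.} The condition $ND\eps^{2k}\to\infty$ says that $\tau=o(\eps^{k-1})$. For bounded $\omega$ we have $\langle\omega,X-\E X\rangle=O_P(\tau)$. Each coordinate of $\hat\theta$ has the form $\langle\omega,W\rangle$ with $\omega$ bounded, because $L$ is bounded for $\|\cdot\|_1$. Propositions~\ref{prop:stable} and~\ref{prop:linear} now give
\[
|\hat\theta-\theta^\circ|\le C\Upsilon+o_P(\eps^{k-1}),\qquad
C^{-1}\Upsilon-o_P(\eps^{k-1})\le\hat\Upsilon\le C\Upsilon+o_P(\eps^{k-1}).
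\]
Under the alternative, $\Upsilon=0$ and $\theta^\circ\in\Theta_\M$, so the test rejects with high probability. Under the null, on the event $\hat\Upsilon\le c_1\eps^{k-1}$, we have $\dist(\hat\theta,\Theta_T)\le(C^2c_1+o_P(1))\eps^{k-1}$. Choose $c_1=c_0/(4C^2)$. By \eqref{eq:gap}, the probability of rejection tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By the minimality of $k$, some $U$ matches $\theta_l^T$ with $\theta_l^\M$ for all $l\le k$. Given an alternative sequence, place the nodes at $\exp_o(\eps Uu_i)$ in $T$ and keep the intercept. By Lemma~\ref{lem:expansion} every log-odds changes by $O(\eps^k)$. The Kullback--Leibler divergence between the two networks is therefore at most $CN^2w\eps^{2k}=CND\eps^{2k}$. Along a subsequence on which this is bounded, the total variation distance stays bounded away from one. If the divergence tends to zero, so does the total variation distance.
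\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
We construct a law of positions under which all nodes have the same expected degree. We then use the second-moment method, as for block models with equal degrees \citep{mossel2015}.

\emph{A Euclidean measure with constant potential.} A \emph{circle} will mean a non-trivial orbit of the rotations of the first two coordinates of $\R^m$, with its uniform measure. By strict negative type, the energy $\iint|u-v|\,d\nu\,d\nu$ has a unique maximiser among probability measures on the unit sphere. By symmetry this is the uniform measure. Take finite families of circles that become dense in the sphere, and maximise the energy over the mixtures of each family. The maximisers converge to the uniform measure. Since $m\ge3$, the number of circles with positive weight tends to infinity.

Fix a maximiser for which this number is at least the dimension of the space of polynomials of degree at most $k-1$, and discard the circles of weight zero. Let $B$ be the matrix of mean distances between the remaining circles. It is negative definite on $\one^\perp$ and $\one^\tr B\one>0$, so it is invertible. The first-order condition at the maximiser says that $B^{-1}\one$ has positive entries. This persists when the circles are moved slightly, off the sphere if necessary. Choose a point on each circle and move these points into general position, so that no non-zero polynomial of degree at most $k-1$ vanishes on the new circles. Let $\mu$ be their mixture, with weights proportional to the new $B^{-1}\one$. After a translation and a dilation, $\mu\in\K_\lambda$ for all small $\lambda$.

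\emph{Transfer to $\M$.} Replace each circle by a regular $\ell$-gon. The Euclidean distance matrix $B_\ell$ of all the vertices is invertible, for the same reason as $B$. By symmetry $B_\ell^{-1}\one$ is constant on each polygon, and its sums over the polygons converge to $B^{-1}\one$ as $\ell\to\infty$. So it is positive for large $\ell$.

Put $p(u,v)=\sigma(\alpha-d_\M(\exp_o\eps u,\exp_o\eps v))$. For fixed $\ell$, the matrix $(\sigma(\alpha)-p(u,v))/(w\eps)$ on the vertices tends to $B_\ell$ as $\eps\to0$. Let $\ell\to\infty$ slowly, apply the inverse of this matrix to $\one$, and normalise. We obtain probability measures $\mu_N\to\mu$ and numbers $\bar p\le\sigma(\alpha)$ such that
\[
\int p(u,v)\,d\mu_N(v)=\bar p\qquad\text{for every $u$ in the support of }\mu_N .
\]

\emph{Second moment.} Let $P_1$ be the law of the network when the $u_i$ are drawn independently from $\mu_N$. Let $P_0$ be the Erd\H{o}s--R\'enyi law with parameter $\bar p$. This is a null law, with all nodes at one point of $T$. With $(u_i')$ an independent copy of $(u_i)$,
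\[
\E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2=\E\prod_{i<j}(1+\kappa_{ij})\le\E\exp\sum_{i<j}\kappa_{ij},\qquad
\kappa_{ij}=\frac{(p(u_i,u_j)-\bar p)(p(u_i',u_j')-\bar p)}{\bar p(1-\bar p)} .
\]
The kernel is degenerate and is bounded by $Cw\eps^2=o(1/N)$. By \eqref{eq:AG} the second moment tends to one, so $P_1$ and $P_0$ merge in total variation.

With high probability the sampled empirical measure is within $o(1)$ of $\mu$. For any test we can therefore pick, for each $N$, such a configuration at which the rejection probability is at most its value under $P_0$ plus $o(1)$. These configurations form an alternative sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
(i) Run the pilot and compute $\hat\theta$ with $n=m$, $k=3$ and $A=2$. The space $\mathcal C$ now consists of the symmetric biquadratic forms that vanish on the diagonal. It has dimension $m^2(m^2-1)/12$, so its elements are exactly the forms $R(u,v,v,u)$. Define $\hat R$ by $\hat\theta=-\frac13\eps^2\hat R(u,v,v,u)$, and put $\hat R=0$ if the checks fail.

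Take for $r$ the smallest number $r_0/j$, $1\le j\le j_N$, for which (C3) holds. For each fixed $r$, the errors in Proposition~\ref{prop:linear} are uniform over the parameters and over pilots that satisfy \eqref{eq:pilot} and the checks. They remain negligible if $j_N\to\infty$ slowly enough. By Lemma~\ref{lem:checks}, $r\to0$ in probability.

Let $U$ be as in the proof of Theorem~\ref{thm:main}(i). Since $\mu$ has mean zero, $U\hat u_i=u_i+o(1)$. The curvature tensor at the new base point is $\Rm_\M+O(\eps)$. Here $y=0$, so $\|e\|_\infty=O(\eps^3)$ by Lemma~\ref{lem:expansion}, while $\tau^2\sim\eps^4/t$. By Proposition~\ref{prop:linear}, $\hat\theta-\theta^\circ$ is the $\theta$-component of $L(X-\E X)$, up to $o_P(\tau)$. This is a least-squares coefficient with independent errors of variance $(1+o(1))/(w\eps^2)$. Each summand is $O(1/(N^2w\eps))=o(\tau)$, so Lindeberg's theorem applies. Given the pilot, $U_*\hat R$ is therefore asymptotically Normal with mean $\Rm_\M$ and covariance $(tI_N)^{-1}$. Here $I_N$ is the analogue of \eqref{eq:info} for the points $U\hat u_i$, with the average restricted to $E$ and one vector $a_i$ for each node.

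It remains to show that $I_N\to I_\mu$. Testing with continuous fields $a$ gives $\limsup I_N(R)\le I_\mu(R)$. For the converse, a minimiser $\xi$ of $\|J\xi\|_2^2$ with fixed $\theta$ and $\Pi\xi=0$ has $G\xi$ supported on the $\theta$-component and bounded. By Proposition~\ref{prop:stable}(a), its $a_i$ and $c$ are uniformly bounded. Along a subsequence, $c$ converges and the empirical law of $(U\hat u_i,Ua_i)$ converges to a law with first marginal $\mu$. The integrand in \eqref{eq:info} is bounded, and it is continuous off the set $\{u=v\}$, which has measure zero. The objectives therefore converge. Replacing $a$ by its conditional mean given $u$ can only lower the limit, by Jensen's inequality. Hence $\liminf I_N(R)\ge I_\mu(R)$. Finally, $G\ge I/C$ gives $I_N(R)\ge|R|^2/C$, so $I_\mu$ is positive definite.

(ii) Choose points $u_i$ in the unit ball whose empirical measure tends to $\mu$. Let $f_l$ be the residual of $-R_l(u,v,v,u)/(6|u-v|)$ after orthogonal projection, in $L^2(\mu\otimes\mu)$, on the closed span of the other two terms in \eqref{eq:info}. The inner product of $f_l$ and $f_{l'}$ is the bilinear form $I_\mu(R_l,R_{l'})$. For $\delta>0$ choose a Lipschitz field $a_l$ and a number $c_l$ for which the expression inside the square in \eqref{eq:info}, call it $f_l^\delta$, is within $\delta$ of $f_l$.

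In the $l$th space, place node $i$ at $\exp_o(\eps u_i+\eps^3a_l(u_i))$ and use the intercept $\alpha-\eps^3c_l$. By Lemma~\ref{lem:expansion}, for $u_i\ne u_j$ the log-odds are
\[
\alpha-\eps|u_i-u_j|-\eps^3f_l^\delta(u_i,u_j)+O(\eps^4).
\]
Coincident pairs are a vanishing fraction, and their log-odds are $\alpha+O(\eps^3)$. Compare with the flat model, whose log-odds are $\alpha-\eps|u_i-u_j|$. The log-likelihood ratios are sums of independent terms of size $O(\eps^3)$, and $\binom N2w\eps^6\to t$. By a second-order expansion and Lindeberg's theorem, they converge under the flat model to a Gaussian vector. Its covariance is $t\iint f_l^\delta f_{l'}^\delta\,d\mu\,d\mu$, and each mean is minus half the variance. Let $\delta\to0$ slowly. The limit is then the law, under $\mathcal N(0,(tI_\mu)^{-1})$, of the log-likelihood ratios of the laws $\mathcal N(R_l,(tI_\mu)^{-1})$. This is the stated convergence of experiments.
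\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
\emph{The test.} Under both hypotheses write $\logit p_{ij}=\alpha+\eps(a_{ij}+b_{ij})$, with $a$ symmetric, $b$ antisymmetric and both bounded. Under the null $b_{ij}=\phi_j-\phi_i$. Under the alternative, with $\phi_i=\gamma\zeta_i/\eps$,
\[
b_{ij}=\phi_j-\phi_i-\tfrac12\gamma\eps\,(u_i\times u_j)_3+O(\eps^2).
\]
Split the nodes as in Section~\ref{sec:estimation}. For $i\in V_2$ put $\hat\phi_i=\avg_{j\in V_1}(Y_{ji}-Y_{ij})/(2w\eps)$ and $\hat b_{ij}=\hat\phi_j-\hat\phi_i$. By Bernstein's inequality, $\max_{ij}|b_{ij}-\hat b_{ij}|=o_P(1)$.

Apply the estimator of Lemma~\ref{lem:pilot}, with $n=3$ and $A=2$, to $(Y_{ij}+Y_{ji})/2$. The $\hat x_i$ are always bounded. Under the alternative \eqref{eq:H} holds, and we claim that $\avg_{i\in V_2}|\hat x_i-x_i|^2=o_P(1)$. Fix $\delta>0$. On the eigenspaces of $\Sigma_1$ with eigenvalue at least $\delta$, the two vectors agree up to $o(1)$ by \eqref{eq:pilot}. On the complement they then have the same norm up to $o(1)$. There the $x_i$ have mean square at most $3\delta+o_P(1)$ over $V_2$, because $V_1$ is a random sample. This proves the claim.

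Centre the $\hat x_i$ on $V_2$ and put
\[
B_{ij}=\frac{Y_{ij}(1-Y_{ji})e^{-\eps\hat b_{ij}}-Y_{ji}(1-Y_{ij})e^{\eps\hat b_{ij}}}{2w\eps},\qquad
S=\avg_{i<j\text{ in }V_2}(\hat x_i\times\hat x_j)B_{ij}.
\]
The probabilities $p_{ij}(1-p_{ji})$ and $p_{ji}(1-p_{ij})$ have ratio $e^{2\eps b_{ij}}$ and geometric mean $w(1+O(\eps))$. Given the pilot, therefore,
\[
\E B_{ij}=(1+O(\eps))\,\eps^{-1}\sinh\big(\eps(b_{ij}-\hat b_{ij})\big)=b_{ij}-\hat b_{ij}+o(\eps).
\]
Also $S-\E S=O_P(\tau)$, and $\tau/\eps\le C/(D\eps^2)\to0$. Since $\sum_j\hat x_i\times\hat x_j=0$, every array of the form $\phi_j-\phi_i$ contributes zero to $\E S$. Under the null this gives $S=o_P(\eps)$.

Under the alternative let $\tilde u_i$ be the centred positions. Centring changes $(u_i\times u_j)_3$ only by an array of the same form. Up to an orthogonal map, $S$ is then $-\frac12\gamma\eps\avg(\tilde u_i\times\tilde u_j)(\tilde u_i\times\tilde u_j)_3+o_P(\eps)$. The mean of $(\tilde u_i\times\tilde u_j)_3^2$ is, up to $o(1)$, twice the determinant of the horizontal covariance. Hence $|S|\ge(|\gamma|\lambda^2-o_P(1))\eps$. Rejecting when $|S|>|\gamma|\lambda^2\eps/2$ is consistent.

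\emph{The lower bound.} Draw the $u_i$ independently and uniformly from the horizontal unit circle. Their covariance tends to $I/2$, so the configuration is an alternative with high probability. Let $q_{uv}$ be the law of $(Y_{ij},Y_{ji})$ given $(u_i,u_j)=(u,v)$. Rotations about the fibre preserve $d_\M$ and $v_{ij}$. The average $\bar q$ of $q_{uv}$ over $v$ is thus independent of $u$, and it is symmetric in the two ties. The second-moment calculation in the proof of Theorem~\ref{thm:main}(iii) applies with the degenerate kernel
\[
\sum_{y\in\{0,1\}^2}\frac{(q_{uv}(y)-\bar q(y))(q_{u'v'}(y)-\bar q(y))}{\bar q(y)}=O(w\eps^2).
\]
So the network merges in total variation with one whose dyads are independent with law $\bar q$.

Under $\bar q$ the two ties have covariance $O(w^2\eps^2)$. The $\chi^2$ divergence of $\bar q$ from the product of its marginals is therefore $O(w^2\eps^4)$, and its sum over the dyads is $O((D\eps^2)^2)\to0$. The product law is a null law, with $\phi=0$ and $a$ constant. As before, every test is powerless.
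\end{proof}

\end{document}
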